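# ON THE COMPLEXITY OF NONLINEAR FRACTIONAL PROGRAMMING WITH AND WITHOUT PARAMETRIZATION

Claude

*Autonomous unpublished manuscript*

This paper determines, up to constant factors, how many first-order evaluations are needed to minimize the quotient of a nonnegative convex function and a positive concave function to accuracy $\epsilon$. The feasible set is compact and convex, of given diameter and arbitrary dimension, and the gradient of the quotient has a given Lipschitz constant. In the worst case, methods that evaluate only the quotient need on the order of $\epsilon^{-3/4}$ evaluations. Methods that evaluate numerator and denominator separately, as Dinkelbach's parametrization does, need on the order of $(\epsilon^{-1}\log\epsilon^{-1})^{1/2}$. Both orders are attained by deterministic algorithms and cannot be improved by randomization. The dependence on the range of the denominator is determined as well. The Appendix contains a probabilistic estimate used in the lower bounds.

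## 1. Introduction

Dinkelbach [6] described two ways of optimizing a quotient $N/D$. The first, which builds on Isbell and Marlow [9] and Jagannathan [10], works with the differences $N-pD$ for a sequence of parameters $p$. The second appears in his closing remark: since local optima are global, a gradient method can be applied to the quotient itself. This leaves two questions. Is anything gained by parametrization? And is a fractional program as easy as a convex one?

Much later work counts exactly solved parametric subproblems; see Schaible [16], Dadush, Koh, Natura and Végh [5], Chen, Zheng and Xia [4], and the minimax analysis [13]. Such counts cannot compare the two approaches. Their common unit of work is the evaluation of a function and its gradient.

For a convex objective with an $L$-Lipschitz gradient on a set of diameter $R$, accuracy $\epsilon$ costs $\Theta(\sqrt K)$ evaluations, where $K=LR^2/\epsilon$ [14], [15]. The known bounds for quotients also involve the size of the denominator. This is true of the sublinear rate of Boţ and Csetnek [1] for a parametric proximal-gradient method. It is also true of the best bound known to us for methods applied to the quotient itself. If $\max D\le\kappa\min D$, a convex–concave quotient is $(1/\kappa)$-quasar-convex in the sense of Hinder, Sidford and Sohoni [8]. The constrained method of Martínez-Rubio [12] then uses $O(\kappa\sqrt K)$ evaluations, up to logarithmic factors.

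We answer both questions for the minimization of $N/D$, where $N\ge0$ is convex, $D>0$ is concave, and $L$ is a Lipschitz constant for the gradient of the quotient. Let $3\le\kappa\le\infty$ and $\bar\kappa=\min\{\kappa,\sqrt K\}$. For large $K$ and unrestricted dimension, the optimal worst-case numbers of evaluations are as follows.

| What is evaluated | $\max D\le\kappa\min D$ | No bound on $\kappa$ | $D$ affine, no bound on $\kappa$ |
|---|---|---|---|
| the quotient | $\Theta(\sqrt{K\bar\kappa})$ | $\Theta(K^{3/4})$ | $\Theta(K^{3/4})$ |
| $N$ and $D$ separately | $\Theta(\sqrt{K\log\bar\kappa})$ | $\Theta(\sqrt{K\log K})$ | $\Theta(\sqrt K)$ |

Thus parametrization replaces $\bar\kappa$ by its logarithm. When $\kappa$ is unrestricted, this is a polynomial gain over every gradient method for the quotient. Even with parametrization, this class of fractional programs is strictly harder than convex programming.

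Several tools are borrowed. The coupling of two sequences of points is Nesterov's [15], acceleration through subproblems on small balls is due to Carmon et al. [2], and the cuts in Section 4 are those of Kelley [11]. The lower bounds start from the maximum function of Nemirovski and Yudin [14], smoothed in the manner of [7] and [15].

Section 2 relates the size of the denominator to the value of the quotient. Sections 3 and 4 give the two algorithms, and Section 5 proves that they are optimal. Section 6 discusses the scope of the results.

## 2. The Relationship between the Quotient and Its Denominator

Let $S$ be a compact convex set of diameter at most $R$ in a Euclidean space. Let $N$ and $D$ be continuously differentiable near $S$. We assume the following on $S$:

- $N$ is convex and nonnegative, and $D$ is concave and positive.
- The gradient of $q=N/D$ is $L$-Lipschitz.
- $\max D\le\kappa\min D$, where $3\le\kappa\le\infty$.

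No Lipschitz bound is imposed on $N$, $D$ or their gradients. The two problems are

$$\text{(I)}\qquad q_0=\min\{q(x)\mid x\in S\},$$

$$\text{(II)}\qquad F(p)=\min\{f_p(x)\mid x\in S\},\qquad f_p=N-pD,\quad p\ge0 .$$

Each $f_p$ is convex, so $q$ has convex sublevel sets. The maximization problem of [6], with a positive numerator, takes the form (I) on passing to the reciprocal. In that case $L$ and $\epsilon$ refer to the reciprocal.

An *$\epsilon$-solution* is a point $x\in S$ with $q(x)\le q_0+\epsilon$. A method knows $S,L,R,\kappa,\epsilon$ and chooses points of $S$ adaptively. At each point a *direct* method receives $q$ and $\nabla q$. A *parametric* method receives $N,D,\nabla N,\nabla D$, that is, the value and gradient of every $f_p$. Only these evaluations are counted. The constants $c,C$ and those in the $O$-notation are absolute.

In Sections 2–4 we scale $x$ and $N$ so that $L=R=1$. Then $K=1/\epsilon$, and we assume $\epsilon\le1$. For $x,u\in S$,

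$$|q(u)-q(x)-\langle\nabla q(x),u-x\rangle|\le\tfrac12\|u-x\|^2. \tag{1}$$

**Lemma 1:** For $x,u\in S$ and $0\le p\le q(x)$,

$$D(x)\langle\nabla q(x),x-u\rangle\ge-f_{q(x)}(u), \tag{2}$$

$$0\le f_p(u)-f_p(x)-\langle\nabla f_p(x),u-x\rangle\le(D(u)-D(x))(q(u)-q(x))+\tfrac12D(x)\|u-x\|^2. \tag{3}$$

*Proof:* The convex function $f_{q(x)}$ vanishes at $x$ and has gradient $D(x)\nabla q(x)$ there. This gives (2). The middle term of (3) is nonnegative by convexity, and it is nondecreasing in $p$ because $-D$ is convex. For $p=q(x)$ it equals

$$(D(u)-D(x))(q(u)-q(x))+D(x)\big[q(u)-q(x)-\langle\nabla q(x),u-x\rangle\big].$$

Now apply (1). ∎

For $g\ge0$ put

$$P(g)=\max\{D(x)\mid x\in S,\ q(x)\le q_0+g\},\qquad V(g)=1/P(g).$$

**Lemma 2:** $V$ is nonincreasing and convex.

*Proof:* Monotonicity is clear. For convexity we use the substitution of Charnes and Cooper [3]. Let $x_i$ attain $P(g_i)$ for $i=1,2$, and let $\lambda_1,\lambda_2\ge0$ have sum 1. Put

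$$s=\sum\lambda_i/D(x_i),\qquad x=s^{-1}\sum\lambda_ix_i/D(x_i).$$

Then $x\in S$, $D(x)\ge1/s$ and $0\le N(x)\le s^{-1}\sum\lambda_iq(x_i)$. Hence $q(x)\le q_0+\sum\lambda_ig_i$, and so $V(\sum\lambda_ig_i)\le s=\sum\lambda_iV(g_i)$. ∎

The next lemma explains why values of $\kappa$ above $\sqrt K$ make no further difference.

**Lemma 3:** For $0<a\le b$,

$$P(b)\le\frac{2\max\{b,\sqrt b\}}{a}\,P(a). \tag{4}$$

If $x\in S$ is not an $\epsilon$-solution, then for every $w\in S$,

$$D(w)\le8\epsilon^{-2}\max\{1,q(w)-q_0\}\,D(x). \tag{5}$$

*Proof:* Let $x_0$ solve (I), let $v$ attain $P(b)$, and put $v_t=x_0+t(v-x_0)$ for $0\le t\le1$. Then $q(v_t)\le q_0+b$. The function $q(v_t)-q_0+t^2/2$ is convex in $t$ and vanishes at $0$. Take $s=\min\{1,\sqrt b\}$ and $t=a/(2\max\{b,\sqrt b\})\le s$. Then

$$q(v_t)-q_0\le(t/s)(b+s^2/2)\le a .$$

Concavity gives $D(v_t)\ge tD(v)$, which proves (4).

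Now let $u$ attain $P(\epsilon/2)$. By (3), $(D(u)-D(x))(q(x)-q(u))\le D(x)/2$. Since $q(x)-q(u)>\epsilon/2$, we get $D(u)\le2D(x)/\epsilon$. Applying (4) with $a=\epsilon/2$ and $b=\max\{1,q(w)-q_0\}$ gives (5). ∎

Both algorithms use procedures that keep two points $x,z\in S$ and two fixed numbers $0<\theta\le1$ and $r>0$. They examine the closed ball $B(y,r)$ about $y=(1-\theta)x+\theta z$.

Suppose that a closed convex set $Y$ misses this ball. A *null step with $Y$* is the following operation. If $Y$ is empty, or if more than $\theta^2/r^2$ null steps have already been made, the procedure ends in *failure*. Otherwise let $\nu$ be the unit vector from $y$ toward the nearest point of $Y$, and replace $z$ by the projection of $z+(r/\theta)\nu$ onto $S$. The point $z$ changes in no other way.

**Lemma 4:** Suppose there is a fixed $u\in S$ such that, at every null step, $Y$ contains $(1-\theta)x+\theta u$ for the current $x$. Then the procedure does not fail.

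*Proof:* The set $Y$ is never empty. All $s\in Y$ satisfy $\langle\nu,s-y\rangle\ge r$, so $\langle\nu,u-z\rangle\ge r/\theta$. Each null step therefore decreases $\|z-u\|^2$ by at least $r^2/\theta^2$. Initially $\|z-u\|^2\le1$. ∎

## 3. A Method for Solving the Fractional Program without Parametrization

The following procedure $G(x,\Gamma)$, with $0<\Gamma\le1$, tries to lower $q$ by $\Gamma$. It begins with

$$\mu=q(x),\qquad z=x,\qquad\theta=\sqrt\Gamma/2,\qquad r^2=\theta\Gamma/25 .$$

(A) Put $y=(1-\theta)x+\theta z$ and evaluate at $y$.

(B) Let $w$ minimize $\langle\nabla q(y),\cdot\rangle$ over $S\cap B(y,r)$, and evaluate at $w$.

(B₁) If $q(w)\le\mu-\Gamma$, end in *success* and return $w$.

(B₂) Otherwise, if $q(w)\le q(x)-\theta\Gamma/4$, replace $x$ by $w$ and go to (A).

(B₃) Otherwise make a null step with $Y=\{s\in S\mid\langle\nabla q(w),w-s\rangle\ge\theta\Gamma/8\}$ and go to (A).

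The set $Y$ does miss the ball. Indeed, for $s\in S\cap B(y,r)$,

$$\langle\nabla q(w),w-s\rangle\le\langle\nabla q(y),w-s\rangle+2r^2\le2r^2<\theta\Gamma/8 .$$

**Lemma 5:** The procedure uses $O(\Gamma^{-1/2})$ evaluations. It succeeds if $g=\mu-q_0$ satisfies $g\ge2\Gamma$ and $V(g-2\Gamma)\le2V(g)$.

*Proof:* There are at most $4/\theta$ steps (B₂) and at most $\theta^2/r^2+2$ steps (B₃). This gives the count.

Let $u$ attain $P(g-2\Gamma)$. By Lemma 2,

$$V(g+\Gamma)\ge\tfrac32V(g)-\tfrac12V(g-2\Gamma)\ge\tfrac14V(g-2\Gamma).$$

Thus $P(g)\le2D(u)$ and $P(g+\Gamma)\le4D(u)$. Consider a step (B₃) and put $v=(1-\theta)x+\theta u$. By Lemma 4 it is enough to show that $v\in Y$.

a) Let $q(w)\le\mu+\Gamma$. We have $q(w)-q(x)>-\theta\Gamma/4$, $q(w)-q(u)>\Gamma$ and $D(x)\le2D(u)$. By (2) and the convexity of $f_{q(w)}$,

$$D(w)\langle\nabla q(w),w-v\rangle\ge(1-\theta)D(x)(q(w)-q(x))+\theta D(u)(q(w)-q(u))\ge\tfrac12\theta\Gamma D(u).$$

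Since $D(w)\le4D(u)$, this gives $v\in Y$.

b) Let $q(w)>\mu+\Gamma$. We have $q(v)\le\mu$ and $\|w-v\|\le r+\theta\le2\theta$. By (1),

$$\langle\nabla q(w),w-v\rangle\ge\Gamma-2\theta^2=\Gamma/2 .$$

Again $v\in Y$. ∎

The complete method evaluates $\nabla q$ at any point of $S$ and lets $x$ minimize the resulting linear function over $S$. By (1), $q(x)\le q_0+1$. It then works in rounds. A round runs $G(x,\Gamma)$ for $\Gamma=1,\frac12,\frac14,\dots$, always from the same $x$, until one call succeeds. The returned point becomes the new $x$. The method stops when its allowance of evaluations is spent.

**Theorem 1:** Under the assumptions of Section 2, and for $K\ge1$, this deterministic direct method finds an $\epsilon$-solution within $O(\sqrt{K\bar\kappa})$ evaluations. In particular, $O(K^{3/4})$ evaluations suffice whatever the value of $\kappa$.

*Proof:* Call $g=q(x)-q_0$ the gap of a round. Fix $\Delta\in\{\frac12,\frac14,\dots\}$ with $\Delta>\epsilon/2$, and consider the rounds with $\Delta<g\le2\Delta$. By (4),

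$$V(\Delta/2)/V(2\Delta)\le\kappa_\Delta:=\min\{\kappa,6/\sqrt\Delta\}.$$

Put $A_j=(2/3)^jV(\Delta/2)$, and place a round in group $j\ge0$ if $\frac23A_j<V(g)\le A_j$. A nonempty group has $(3/2)^j\le\kappa_\Delta$.

Let $g_1>\dots>g_l$ be the gaps of the first $l$ rounds of group $j$. Put $\lambda=\frac13(2/3)^j$ and $b=g_l-\lambda\Delta/2$. By Lemma 2, for every $i\le l$,

$$V(b)\le(1-\lambda)V(g_l)+\lambda V(g_l-\Delta/2)\le A_j+\lambda V(\Delta/2)=\tfrac43A_j<2V(g_i).$$

By Lemma 5, every $\Gamma\le(g_i-b)/2$ succeeds in round $i$. That round therefore ends with some $\Gamma>(g_i-b)/4$. It costs $O((g_i-b)^{-1/2})$ evaluations, and $g_{i+1}-b\le\frac34(g_i-b)$ for $i<l$. Summing the geometric series, the $l$ rounds cost

$$O\big((g_l-b)^{-1/2}\big)=O\big(\sqrt{(3/2)^j/\Delta}\,\big),$$

whatever $l$ may be.

Summation over $j$ gives $O(\sqrt{\kappa_\Delta/\Delta})$. This expression grows by a factor of at least $\sqrt2$ whenever $\Delta$ is halved. Its sum over $\Delta>\epsilon/2$ is therefore $O(\sqrt{K\bar\kappa})$. ∎

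## 4. A Method for Solving the Fractional Program with Parametrization

From now on $K$ exceeds a sufficiently large absolute constant.

Since we have no Lipschitz constant for $\nabla f_p$, the usual bounds for convex programming do not apply to (II). We use instead the following procedure $H(x,p,\Delta,\Lambda)$. Its arguments satisfy

$$0\le p\le q_0+1,\qquad0<\Delta\le1,\qquad\Lambda\ge3,\qquad\theta:=\sqrt{\Delta\Lambda}\le\epsilon^{1/4}. \tag{6}$$

If $q(x)\le p+\Delta$, the procedure ends at once in *success*. Otherwise it fixes

$$\delta=e^{-\Lambda}f_p(x)>0,\qquad\Phi=f_p+\delta,\qquad r^2=\theta\Delta/32,$$

and begins with $z=x$.

(A) Put $y=(1-\theta)x+\theta z$ and $Y=S$, and evaluate at $y$.

(B) Let $w$ minimize $\langle\nabla q(y),\cdot\rangle$ over $Y\cap B(y,r)$, and evaluate at $w$.

(B₁) If $q(w)\le p+\Delta$, end in *success*.

(B₂) Otherwise, if $\Phi(w)\le(1-\theta/4)\Phi(x)$, replace $x$ by $w$ and go to (A).

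(B₃) Otherwise intersect $Y$ with

$$\{s\mid\Phi(w)+\langle\nabla\Phi(w),s-w\rangle\le(1-\theta/2)\Phi(x)\}.$$

If $Y$ still meets $B(y,r)$, go to (B). If not, make a null step with $Y$ and go to (A).

**Lemma 6:** If the current $x$ is not an $\epsilon$-solution, step (B) is executed at most ten times before the procedure ends or returns to (A).

*Proof:* Suppose that ten successive points $w_0,\dots,w_9$ all lead to (B₃). Put

$$D_i=D(w_i),\qquad b_i=q(w_i)-p>\Delta,\qquad A_i=\Delta D_i/\Phi(x).$$

Fix $i\le8$, and let $\alpha=D_{i+1}-D_i$ and $\beta=b_{i+1}-b_i$. The $w_i$ minimize one linear function over decreasing subsets of the ball. Hence (1) gives $\beta\ge-r^2$. The point $w_{i+1}$ satisfies the cut made at $w_i$, so (3) gives

$$\Phi(w_{i+1})\le(1-\theta/2)\Phi(x)+2r^2D_i+\alpha\beta. \tag{7}$$

On the other hand,

$$\Phi(w_{i+1})=\Phi(w_i)+b_i\alpha+D_i\beta+\alpha\beta,\qquad\Phi(w_i)>(1-\theta/2)\Phi(x).$$

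Therefore $b_i\alpha+D_i\beta\le2r^2D_i$. If $\alpha$ and $\beta$ are both positive, this forces $\beta\le2r^2$ and $\alpha\le D_i$. If both are negative, then $|\beta|\le r^2$ and $|\alpha|\le D_i$. In every case $\alpha\beta\le2r^2D_i$, and (7) becomes

$$\Phi(w_{i+1})\le(1-\theta/2+\theta A_i/8)\,\Phi(x). \tag{8}$$

Since $b_{i+1}D_{i+1}\le\Phi(w_{i+1})$, it follows that

$$A_{i+1}\le(\Delta/b_{i+1})(1+\theta A_i/8)\le1+\theta A_i/8. \tag{9}$$

Now $\Phi(x)>\Delta D(x)$. By (5) and (6),

$$A_0\le8\epsilon^{-2}(b_0+1)\le16b_0/(\Delta\epsilon^2).$$

Since $b_1\ge b_0/2$, the first inequality in (9) gives $A_1\le1+4\theta/\epsilon^2$. The second, together with $\theta^8\le\epsilon^2$, then gives

$$A_8\le\tfrac87+(\theta/8)^7\cdot4\theta/\epsilon^2\le2 .$$

By (8), $w_9$ passes the test (B₂). This is a contradiction. ∎

If an eleventh execution of (B) is ever called for, an $\epsilon$-solution is in hand, and we stop the whole computation.

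**Lemma 7:** The procedure uses $O(\sqrt{\Lambda/\Delta})$ evaluations. If it ends in failure, the final value $x'$ of $x$ satisfies

$$0<f_p(x')<2F(p)+\delta. \tag{10}$$

*Proof:* The value $\Phi(x)$ starts at $(e^\Lambda+1)\delta$ and stays above $\delta$. Thus there are $O(\Lambda/\theta)$ steps (B₂). There are $O(\theta/\Delta)$ null steps. Both numbers are $O(\sqrt{\Lambda/\Delta})$, and each pass through (A) costs at most eleven evaluations.

The first inequality in (10) holds because $q(x')>p+\Delta$. Let $u$ solve (II). If the second inequality were false, we would have $\Phi(u)\le\Phi(x')/2\le\Phi(x)/2$ throughout the call. Then $\Phi((1-\theta)x+\theta u)\le(1-\theta/2)\Phi(x)$, so this point would satisfy all the cuts. Lemma 4 would exclude failure. ∎

The complete method searches for the zero of $F$. It first uses Theorem 1 to find $x_1$ with $q(x_1)\le q_0+\epsilon^{2/3}$, at a cost of $O(\sqrt K)$. It puts

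$$\Delta=\epsilon^{2/3}/4,\qquad a=\max\{0,q(x_1)-4\Delta\},\qquad\Lambda_0=3+\ln\min\{\kappa,4K\},$$

and repeats the following stage.

(C₁) If no earlier stage had $a\ge\Delta$, let $x$ be the best point evaluated so far and put $\Lambda=\Lambda_0$. Otherwise keep $x$ and put $\Lambda=3$.

(C₂) If $a\ge\Delta$, run $H(x,a-\Delta,\Delta,\Lambda)$. On success, stop. On failure, replace $x$ by the final point of the call.

(C₃) Run $H(x,a+2\Delta,\Delta,\Lambda)$ on a copy of $x$. On failure, replace $a$ by $a+\Delta$. Then, in either case, replace $\Delta$ by $3\Delta/4$, and stop if $\Delta\le\epsilon/8$.

The output is the best point evaluated. The purpose of (C₂) is to supply a starting point with a small denominator.

**Theorem 2:** Under the assumptions of Section 2, and for large $K$, this deterministic parametric method returns an $\epsilon$-solution after

$$O\left(\sqrt K+\sqrt{\frac{LR^2\log\bar\kappa}{\max\{q_0,\epsilon\}}}\right)$$

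evaluations. This is always $O(\sqrt{K\log\bar\kappa})$, and it is $O(\sqrt K)$ if $q_0\ge\epsilon\log\bar\kappa$. For the class of programs with affine $D$, $O(\sqrt K)$ evaluations suffice.

*Proof:* By induction, the best value found is always at most $a+4\Delta$. This quantity never increases and starts at no more than $q_0+\epsilon^{2/3}$. Also $\sqrt{\Delta\Lambda}\le\epsilon^{1/3}\sqrt{\Lambda_0}\le\epsilon^{1/4}$. Hence all calls satisfy (6). Once $a\ge\Delta$ holds, it holds in all later stages.

a) Suppose that no evaluated point is an $\epsilon$-solution. Put $\hat q=q_0+\epsilon/2$ and $d=P(\epsilon/2)$. Then $\hat q<a+4\Delta$ and $F(p)\le d(\hat q-p)$. We show by induction that $a\le\hat q$, and that $\delta\le\Delta d$ in every call that does not succeed at once. Initially $a\le q_0$.

Consider a call that starts from the best point chosen in (C₁). Since $p\ge a-\Delta$, (4) gives

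$$f_p(x)\le5\Delta P(1)\le5\Delta d\min\{\kappa,4K\}.$$

As $\Lambda=\Lambda_0$, we get $\delta\le\Delta d$.

A call in (C₂) cannot succeed, because $a\le\hat q$. By (10), its final point satisfies

$$f_{a-\Delta}(x)<2d(\hat q-a+\Delta)+\Delta d\le11\Delta d .$$

This point starts the next two calls. They have a larger parameter $p$, and their value $\Delta'$ of $\Delta$ is at least $3\Delta/4$. In them, therefore, $\delta\le15e^{-3}\Delta'd\le\Delta'd$.

If the call in (C₃) fails, (10) gives $0<2d(\hat q-a-2\Delta)+\Delta d$. Hence $a+\Delta<\hat q$, which completes the induction.

By Lemma 6 the method runs until $\Delta\le\epsilon/8$. Its best value is then at most $a+4\Delta\le q_0+\epsilon$, contrary to our supposition.

b) By Lemma 7, the stages with $\Lambda=3$ cost $O(\sqrt K)$ in total. The first stage costs $O(\sqrt{\Lambda_0}\,K^{1/3})=O(\sqrt K)$. Every other stage with $\Lambda=\Lambda_0$ directly follows a stage with $a<\Delta$, in which $q_0\le a+4\Delta<5\Delta$. Such a stage therefore has $\Delta\ge\max\{q_0,\epsilon\}/8$. Together these stages cost $O(\sqrt{\Lambda_0/\max\{q_0,\epsilon\}})$, and $\Lambda_0=O(\log\bar\kappa)$.

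c) If $D$ is affine, replace $N$ by the convex function $N+D$. This raises $q$ by 1, and the bound becomes $O(\sqrt K)$. ∎

## 5. The Optimality of the Two Methods

We drop the normalization $L=R=1$. It is enough to construct hard programs with parameters $L',R',\epsilon'$ satisfying $L'R'^2/\epsilon'\le K$, since a rescaling of $x$ and $N$ carries them into the given class. We write $\|\nabla^2f(x)\|$ for the local Lipschitz constant of $\nabla f$ at $x$. The product and chain rules hold for it as inequalities.

Let $Q=[-1,1]^n$ and $\tau_0=1/(32n)$. Choose $\sigma_i\in\{-1,1\}$ and $\xi_i\in\{\tau_0,2\tau_0,\dots,n\tau_0\}$, for $i=1,\dots,n$, independently and uniformly at random. Define the convex, continuously differentiable function

$$\omega(t)=\begin{cases}0,&t\le\frac14,\\[2pt]2(t-\frac14)^2,&\frac14\le t\le\frac12,\\[2pt]t-\frac38,&t\ge\frac12.\end{cases}$$

Put

$$t(x)=\langle\sigma,x\rangle/n,\qquad a_i(x)=\xi_i-\sigma_ix_i,\qquad\tau(x)=\tau_0+\omega(t(x))/32,$$

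$$h(x)=\frac{\|x\|^2}{2n}+\max_\pi\Big\{\sum_i\pi_ia_i(x)+\frac{\tau(x)}2\big(1-\|\pi\|^2\big)\Big\},$$

where $\pi$ ranges over all probability vectors with $n$ components.

**Lemma 8:** The function $h$ is continuously differentiable and has the following properties on $Q$.

a) $h-\|x\|^2/(2n)$ is convex.

b) $-t+t^2/2\le h\le2$, and $h(\sigma)\le-7/16$.

c) $\|\nabla h\|\le3$ and $\|\nabla^2h\|\le Cn$. Where $t\ge\frac12$, one has $\|\nabla^2h\|\le C$.

d) If $t(x)<\frac14$, then $h$ is determined near $x$ by the triples $(i,\sigma_i,\xi_i)$ for which $a_i(x)\ge\max_ja_j(x)-\tau_0$.

*Proof:* The expression in braces is convex in $x$, which gives a). For the lower bound in b), take $\pi$ uniform and use $\|x\|^2/n\ge t^2$. For the upper bounds, use $\xi_i\le1/32$ and $\tau\le1/16$.

The maximizer $\pi(x)$ is unique, and

$$\nabla h=x/n-(\sigma_i\pi_i)_i+\tfrac12(1-\|\pi\|^2)\nabla\tau .$$

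Adding the optimality inequalities for $\pi(x)$ and $\pi(x')$ gives

$$\tau(x)\|\pi(x')-\pi(x)\|\le\|a(x')-a(x)\|+|\tau(x')-\tau(x)|\le2\|x'-x\|.$$

Hence $\|\nabla^2h\|\le C/\tau$. We have $\tau\ge\tau_0$ everywhere and $\tau\ge1/256$ where $t\ge\frac12$. This proves c).

Finally, $\pi_i=\max\{0,a_i-\lambda\}/\tau$ for a multiplier $\lambda$. Since every $\pi_i\le1$, we have $\lambda\ge\max_ja_j-\tau$. If $t(x)<\frac14$, then $\tau=\tau_0$ near $x$. The indices not listed in d) then have weight zero near $x$ and can be deleted. ∎

By the *germ* of a function at a point we mean its behavior on arbitrarily small neighborhoods of the point. It determines all derivatives that exist there.

**Lemma 9:** Let $n$ be large and $T_n=\lfloor10^{-6}n\rfloor$. Suppose that a possibly randomized procedure chooses points of $Q$ one after another and is told the germ of $h$ at each point with $t<\frac14$. With probability at least $4/5$, its first $T_n$ points all have $t<\frac14$.

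The proof is given in the Appendix.

For direct methods we construct a quotient whose affine denominator is small only near the vertex $\sigma$. The gradient of this denominator would reveal $\sigma$ at once. It is made to cancel from the quotient throughout the region $t<\frac14$.

**Theorem 3:** Let $K$ be large and $3\le\kappa\le\infty$. Suppose that a possibly randomized direct method returns an $\epsilon$-solution with probability at least $\frac12$ for every program of Section 2, in every dimension. Then it needs at least $c\sqrt{K\bar\kappa}$ evaluations in the worst case. This remains true if $S$ is a cube, $D$ is affine, and each evaluation reveals the germ of $q$.

*Proof:* Let $\eta=\max\{2/(\kappa-1),n^{-2/3}\}\le1$. On $S=Q$ define

$$D=1+\eta-t,\qquad\chi=D+\omega(t),\qquad\varphi=e^{4h}-e^{-3/2},\qquad N=\chi\varphi+D/\eta .$$

Then $\max D/\min D=1+2/\eta\le\kappa$.

a) *The numerator is convex and nonnegative.* As a function of $t$, $\chi$ is convex, with $\chi\ge5/8$ and $|\chi'|\le1$. It equals $5/8+\eta$ for $t\ge\frac12$. By Lemma 8b), $\varphi\ge0$ wherever $t\le\frac12$. Thus $\chi''\varphi\ge0$.

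Let dots denote derivatives along a segment in $Q$. The first derivatives are Lipschitz, so it suffices to compute second derivatives almost everywhere. By Lemma 8a), $\ddot h\ge\|\dot x\|^2/n\ge\dot t^{\,2}$. Since $D$ is affine,

$$\begin{aligned}\ddot N&=\chi''\dot t^{\,2}\varphi+4e^{4h}\big[2\chi'\dot t\dot h+\chi(\ddot h+4\dot h^2)\big]\\&\ge4e^{4h}\big[-2|\dot t\dot h|+\tfrac12(\dot t^{\,2}+4\dot h^2)\big]=2e^{4h}\big(|\dot t|-2|\dot h|\big)^2\ge0 .\end{aligned}$$

Moreover $\chi\varphi\ge-\frac{13}8e^{-3/2}>-1$ and $D/\eta\ge1$. Hence $N>0$.

b) *The quotient is smooth.* We have $q=1/\eta+(\chi/D)\varphi$ and $\|\nabla t\|=n^{-1/2}$. By Lemma 8,

$$\|\nabla^2q\|\le C\left(\frac{1+\|\nabla^2h\|}{D}+\frac1{\sqrt n\,D^2}+\frac1{nD^3}\right).$$

Where $t\le\frac12$, we have $D\ge\frac12$, and the right side is $O(n)$. Where $t\ge\frac12$, we have $\|\nabla^2h\|\le C$ and $D\ge n^{-2/3}$, and the right side is $O(n^{2/3}+n^{5/6}+n)$. We may therefore take $L'=Cn$ and $R'^2=4n$.

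c) *The good points are hidden.* Where $t<\frac14$, we have $q=1/\eta+\varphi\ge1/\eta$, and the germ of $h$ determines that of $q$. On the other hand,

$$q(\sigma)\le\frac1\eta-\frac5{8\eta}\big(e^{-3/2}-e^{-7/4}\big)<\frac1\eta-\frac1{40\eta}.$$

With $\epsilon'=1/(40\eta)$, every $\epsilon'$-solution thus has $t\ge\frac14$. Count the output of the method as one more chosen point. By Lemma 9, a method with fewer than $T_n$ evaluations succeeds with probability at most $1/5$ on average over $(\sigma,\xi)$. The same bound then holds for some fixed $(\sigma,\xi)$.

d) *Choice of $n$.* Take $n=\lfloor c\sqrt{K\bar\kappa}\rfloor$. Since $\bar\kappa\le\kappa$ and $\bar\kappa\le\sqrt K$,

$$L'R'^2/\epsilon'\le Cn^2\eta\le C\max\{3n^2/\kappa,\ n^{4/3}\}\le C\max\{3c^2,c^{4/3}\}K .$$

This is at most $K$ when $c$ is small. ∎

For parametric methods the denominator itself must be hidden. We arrange about $\log\bar\kappa$ copies of $h$ so that each conceals all later ones, both in $N$ and in $D$.

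**Theorem 4:** Let $K$ be large and $3\le\kappa\le\infty$. Suppose that a possibly randomized parametric method returns an $\epsilon$-solution with probability at least $\frac12$ for every program of Section 2, in every dimension. Then it needs at least $c\sqrt{K\log\bar\kappa}$ evaluations in the worst case, even if $S$ is a cube.

*Proof:* Put

$$M(A,B)=B+\omega(A-B+\tfrac38),\qquad\psi(s)=s-\omega(s).$$

The function $M$ is convex and nondecreasing in each argument. It lies between $\max\{A,B\}$ and $\max\{A,B\}+\frac1{32}$, and it equals $\max\{A,B\}$ when $|A-B|\ge\frac18$. The function $\psi$ is concave and nondecreasing, with $\psi(s)\le s$. It equals $s$ for $s\le\frac14$ and $\frac38$ for $s\ge\frac12$.

Let $S=Q^m$. On the $j$-th block of variables take an independent copy $(t_j,h_j)$ of $(t,h)$, with sign vector $\sigma^j$. Starting from $N_{m+1}=0$ and $D_{m+1}=50$, define for $j=m,\dots,1$

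$$N_j=M\big(20h_j+8,\ 1-t_j+N_{j+1}/50\big),\qquad D_j=\psi\big(1-t_j+D_{j+1}/50\big).$$

Put $N=N_1$ and $D=D_1$.

a) *Convexity and range.* By induction, for $j\le m$, $N_j$ is convex with $0\le N_j\le50$, and $D_j$ is concave with $0<D_j\le\frac38$. Also $D_m=\frac38$, and $D_j\ge D_{j+1}/50$ for $j<m$. Therefore

$$\tfrac38\,50^{1-m}\le D\le\tfrac38,\qquad\text{and}\qquad D\ge\tfrac38\,50^{1-j}\ \text{ wherever }t_j\le\tfrac12. \tag{11}$$

b) *Smoothness.* The recursions give $\|\nabla N_j\|\le60$, $\|\nabla D_j\|\le2$, $\|\nabla^2D_j\|\le C$, and

$$\|\nabla^2N_j\|\le C+20\|\nabla^2h_j\|+\|\nabla^2N_{j+1}\|/50 .$$

By Lemma 8c) and (11),

$$\|\nabla^2N\|\le C+Cn\sum_{j:\,t_j<1/2}50^{1-j}=O(1+nD).$$

Hence $\|\nabla^2q\|\le\|\nabla^2N\|/D+C/D^3=O(n+50^{3(m-1)})$. If $50^{3(m-1)}\le n$, we may take $L'=Cn$ and $R'^2=4mn$.

c) *Every block must be solved.* At $(\sigma^1,\dots,\sigma^m)$ we have $t_j=1$ and $20h_j+8\le-\frac34$. All $N_j$ vanish there, so $q_0=0$.

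Suppose now that $t_j<\frac14$ at some point. By Lemma 8b), $20h_j+8\ge29/8$ there, whereas $1-t_j+N_{j+1}/50\le3$. Near this point, therefore,

$$N_j=20h_j+8,\qquad D_j=\tfrac38. \tag{12}$$

In particular $N_j\ge D_j$. The inequality passes from index $i+1$ to index $i$, because

$$N_i\ge1-t_i+N_{i+1}/50\ge1-t_i+D_{i+1}/50\ge D_i .$$

Thus $q\ge1$ at this point. With $\epsilon'=\frac12$, an $\epsilon'$-solution must have $t_j\ge\frac14$ for all $j$.

d) *The blocks must be solved in order.* Number the points chosen by the method, append its output, and repeat the output indefinitely. Put $k_0=1$. Let $k_j$ be the first index at least $k_{j-1}$ at which $t_j\ge\frac14$, with $k_j=\infty$ if there is none. By (12), an evaluation with index in $[k_{j-1},k_j)$ depends only on the data of blocks $1,\dots,j-1$ and on the germ of $h_j$.

Fix the random choices of the method and the data of the first $j-1$ blocks. These determine $k_{j-1}$ and all points up to and including that index. The data of block $j$ remain uniformly distributed. By Lemma 9, the event

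$$k_{j-1}<\infty\quad\text{and}\quad k_j-k_{j-1}<T_n$$

has probability at most $1/5$. By Markov's inequality, with probability at least $3/5$ fewer than $m/2$ of these events occur. In that case $k_m>mT_n/2$. By c), no point of index below $k_m$ is an $\epsilon'$-solution. A method with at most $mT_n/2-1$ evaluations therefore succeeds with probability at most $2/5$ on some program of the family.

e) *Choice of $m$ and $n$.* Take $m=1+\lfloor\frac16\log_{50}\bar\kappa\rfloor$ and $n=\lfloor c\sqrt{K/m}\rfloor$. By (11), $\max D/\min D\le50^{m-1}\le\kappa$. For large $K$ we have $50^{3(m-1)}\le K^{1/4}\le n$. For small $c$ we have $L'R'^2/\epsilon'\le Cmn^2\le K$. Finally, $mT_n$ is at least a constant multiple of $\sqrt{Km}$, and hence of $\sqrt{K\log\bar\kappa}$. ∎

With $m=1$ the denominator is constant, and the proof gives the classical lower bound $c\sqrt K$ for convex programs. Together with Theorems 1–4, this establishes every entry of the table in Section 1.

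## 6. Concluding Remarks

The two approaches of [6] differ in the information they use. The quotient in Theorem 3 reveals too little about where its denominator is small. This costs a factor of order $\sqrt{\bar\kappa}$, and Theorem 1 shows that it never costs more. Access to $N$ and $D$ reduces the factor to $\sqrt{\log\bar\kappa}$. The remaining factor arises only when the optimal value is close to zero: the programs of Theorem 4 have $q_0=0$, and by Theorem 2 the factor disappears once $q_0\ge\epsilon\log\bar\kappa$.

These are worst-case statements about a class of programs. The hard programs, including their dimension, depend on $\epsilon$. A single fixed program has finite $\kappa$, and for it Theorem 1 gives the order $\epsilon^{-1/2}$ with a constant proportional to $\sqrt\kappa$.

We have counted evaluations only. Both methods also solve auxiliary convex problems over $S$, intersected with at most one ball and ten half-spaces. Lastly, the method of Section 4 chooses its parameters differently from the algorithm of [6], and no optimality is claimed for that algorithm's rule.

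## Appendix

We prove Lemma 9. Give the procedure the list of triples in Lemma 8d) after every chosen point, whatever its value of $t$. Until the first point with $t\ge\frac14$, these lists determine the germs. It therefore suffices to treat procedures that receive the lists. We may also fix the random choices of the procedure.

Represent the data by a table with $n$ rows. Row $i$ has $2n$ cells, one for each possible pair $(s,\xi)$, and the cell $(\sigma_i,\xi_i)$ is *marked*. A point $x$ gives the cell $(s,\xi)$ of row $i$ the score $\xi-sx_i$.

The list for $x$ can be produced in two steps. First scan the cells in order of decreasing score, breaking ties in a fixed way, until a marked cell is reached. Its score is $\max_ia_i(x)$. Then scan all remaining cells whose score is at least $\max_ia_i(x)-\tau_0$. A scanned cell is *opened* unless it was opened before or the mark of its row has already been found.

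Given the history of openings, the marks not yet found are independent and uniform on the unopened cells of their rows. Each newly opened cell is thus marked with conditional probability at least $1/(2n)$. The first step consequently opens at most $2n$ cells in expectation. The second opens at most two cells for each row and sign, hence at most $4n$. The first $T_n$ points open at most $6nT_n$ cells in expectation.

Call a row *exposed* if its mark has been found or more than $n/100$ of its cells have been opened. Once the other rows are fixed, the cells of row $i$ are opened in a fixed order until its mark is found. The mark is among the first $n/100$ cells of this order with probability at most $1/200$. After $T_n$ points, the expected number of exposed rows is therefore at most

$$\frac n{200}+\frac{6nT_n}{n/100}\le\frac n{100}.$$

Exposed rows stay exposed. By Markov's inequality, with probability at least $9/10$ there are never more than $n/10$ of them during the first $T_n$ points.

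Consider a history with at most $n/10$ exposed rows. It determines the next point $x$. In an unexposed row, the conditional mean of $\sigma_i$ has absolute value at most $1/100$. The conditional mean of $t(x)$ is thus at most $1/10+1/100<1/8$. The terms $\sigma_ix_i/n$ are conditionally independent and lie in $[-1/n,1/n]$. By Hoeffding's inequality, the conditional probability that $t(x)\ge\frac14$ is at most $e^{-n/128}$.

The probability that one of the first $T_n$ points has $t\ge\frac14$ is therefore at most $1/10+T_ne^{-n/128}$. For large $n$ this is at most $1/5$. ∎
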